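# A 51-Approximation for the Directed Orienteering Problem

Claude

*Autonomous unpublished manuscript*

**Abstract** We study vehicle routing on asymmetric metrics. Our main result is a deterministic polynomial time 51-approximation algorithm for *directed orienteering*. It allows arbitrary nonnegative prizes, prescribes both endpoints, and never exceeds the length bound. Nagarajan and Ravi gave an $O(\log^2 n/\log\log n)$-approximation for this problem. Zhao and Xiao recently obtained a constant ratio, by an analysis that loses a factor of at least 240 in passing from tours to orienteering alone. We first give a 49.9-approximation algorithm for *minimum ratio ATSP*, using a theorem of Vygen as a subroutine. We then show that, for every fixed $\varepsilon>0$, a $\gamma$-approximation for that problem yields a $(\gamma+1+\varepsilon)$-approximation for directed orienteering. We also obtain a 101-approximation for *directed $k$-TSP*.

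**Keywords** Vehicle routing · Orienteering · Asymmetric TSP · Approximation algorithms

## 1 Introduction

In the orienteering problem, a vehicle with a limited travel budget must choose which customers to serve. The problem is also the basic subroutine for routing with deadlines and time windows [1]. On symmetric metrics, Blum *et al.* [4] gave the first constant ratio. It was improved to 3 by Bansal *et al.* [1] and to $2+\varepsilon$ by Chekuri *et al.* [5].

Progress on asymmetric metrics was slower. Chekuri and Pál [6] gave a logarithmic ratio in quasi-polynomial time. In polynomial time, Nagarajan and Ravi [12] obtained $O(\log^2 n/\log\log n)$, and Chekuri *et al.* [5] obtained $O(\log^2 OPT)$. The former bound became $O(\log n)$ when Svensson *et al.* [14] proved a constant integrality gap for the asymmetric traveling salesman problem (ATSP).

Zhao and Xiao [17] recently gave a constant-factor algorithm, without optimizing the constant. If $\beta$ denotes their length factor for rooted tours, their reductions give orienteering ratios of $240\beta$ for unit prizes and $960\beta$ for general prizes. The constant $\beta$ is itself large. In comparison, ATSP has a ratio below 15 [16]. This paper brings directed orienteering within a factor of about 3.5 of that number.

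### 1.1 Problem Definition

The input is an asymmetric metric $(V,d)$ on $n$ vertices, with prizes $\pi_v\ge0$. All data are rational. The prize $\pi(P)$ of a walk $P$ counts each visited vertex once. An *$r$-tour* is a closed walk through $r$.

- In *directed orienteering* we are given $s,t$ and a bound $B\ge d(s,t)$. We seek an $s$-$t$ walk of length at most $B$ and maximum prize.
- In *minimum ratio ATSP* we are given a root $r$ with $\pi_r=0$. We seek an $r$-tour $T$ of positive prize that minimizes $d(T)/\pi(T)$.
- In *directed $k$-TSP* we seek a shortest $r$-tour with at least $k$ other vertices.

We write $\delta^-(U)$ for the arcs entering a set $U$. A multiset of arcs is *Eulerian* if in-degree equals out-degree everywhere. It need not be connected.

### 1.2 Results and Paper Outline

All our algorithms are deterministic and run in polynomial time.

Section 2 gives a 49.9-approximation for minimum ratio ATSP (Theorem 6) and a 101-approximation for directed $k$-TSP (Theorem 7). Like [12], we group the vertices into bands according to their connectivity to the root in an LP solution. That paper keeps a single band and so loses a logarithmic factor.

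To use all bands, we partition the arcs of the LP solution among them (Theorem 4). Each band is covered by clusters, using a multi-depot ATSP algorithm (Theorem 2) that pays only for that band's arcs. The clusters are then attached to earlier bands by closed walks, whose length is *not* multiplied by the ATSP factor (Theorem 5).

Section 3 reduces directed orienteering to minimum ratio ATSP with an additive loss of $1+\varepsilon$ (Theorem 8). The corresponding reduction in [12] loses a multiplicative constant. This gives our main result, the 51-approximation (Corollary 1). The running time of this last reduction is a polynomial of very large degree.

**Other Related Results** Several ingredients come from earlier work.

- Splitting off vertices in order of connectivity, so that repeated visits are separated by earlier vertices, is due to Zhao and Xiao [17]. So is the plan of reaching a vertex by closed walks from earlier ones. Our contribution here is the decomposition in Theorem 4 and its use in Theorem 5.
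- Theorem 2 adapts the ATSP algorithm of [13–16] to depots that need not be connected to each other.
- Theorem 7 separates vertices of large and small LP value, as in [3, 17].
- Section 3 uses excess [4], regret lengths [8], and the device of skipping segments of large excess [1, 5]. Greedy combination of paths between guessed vertices appears in [9].

For submodular prizes, Belgi and Nutov [2] give an $O(\log n)$-approximation.

## 2 Directed $k$-TSP

*Splitting off* at $z$ replaces arcs $(u,z),(z,v)$ by the arc $(u,v)$. In a metric, this does not increase the total length.

**Theorem 1** (Frank [7], Jackson [11]) *In an Eulerian digraph, every arc leaving $z$ can be split off with some arc entering $z$ so that the arc-connectivity between any two other vertices is preserved.*

Loops are ignored here. A suitable pair can be found by minimum cut computations.

### 2.1 A Linear Relaxation for Multi-Depot ATSP

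Let $R\subseteq V$ be a nonempty set of *depots*, and let $X=V\setminus R$. Consider

$$\min\{d\cdot x:\ x\ge0\text{ is a circulation},\ \ x(\delta^-(U))\ge1\ \ \forall\,\emptyset\ne U\subseteq X\}.\tag{MLP}$$

**Theorem 2** *In polynomial time one can find an Eulerian multiset of arcs that connects every vertex to a depot and has length at most $14.9\cdot\mathrm{opt(MLP)}$.*

Fix an optimal solution $x$, and let $G$ be its support. We start with the usual laminar structure [14, 15].

**Claim 1** *One can compute a laminar family $\mathcal L$ of subsets of $X$, and weights $w_S>0$, with the following properties. Each $S\in\mathcal L$ has $x(\delta^-(S))=1$ and induces a strongly connected subgraph of $G$. Every circulation $z$ on $G$ has length $\sum_S w_S\,z(\delta^-(S))$. In particular, $\mathrm{opt(MLP)}=\sum_Sw_S$.*

*Proof* Let $\varphi$ be optimal multipliers for the balance constraints, obtained from a compact flow formulation. Then $x$ minimizes the reduced length $d'(u,v)=d(u,v)+\varphi_u-\varphi_v$ subject only to nonnegativity and the cut constraints. Hence $d'\ge0$. This is the minimum arborescence LP with $R$ contracted, and Fulkerson's algorithm [10] finds an optimal dual with laminar support. Complementary slackness gives everything except strong connectivity.

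Take a minimal $S\in\mathcal L$ for which $G[S]$ is not strongly connected, and let $S'$ be a source strong component of $G[S]$. Every arc of $G$ entering $S'$ enters $S$, and $x(\delta^-(S'))\ge1=x(\delta^-(S))$. So the same arcs enter both sets, and we may transfer the weight of $S$ to $S'$. Laminarity is preserved, because the members properly inside $S$ are strongly connected. Repeat this while possible. □

Accordingly, we charge $w_S$ for each arc entering $S$. We need the following result, which is [16, Theorem 3] with its parameter set to 5.9.

**Theorem 3** (Vygen [16]) *Let $x$ be a positive circulation on a digraph, sending at least one unit into every proper nonempty vertex set. Let $\mathcal L$ be a laminar family of sets, each entered by exactly one unit and inducing a strongly connected subgraph. Charge $w_S\ge 0$ for entering $S\in\mathcal L$. Let $\Gamma$ be a closed walk meeting every non-singleton member of $\mathcal L$. Then one can find in polynomial time an Eulerian multiset $F$ such that $\Gamma+F$ is connected and spanning, and $F$ costs at most*

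$$2\sum_{S\in\mathcal L}w_S+6.9\sum_{\{v\}\in\mathcal L,\ v\notin\Gamma}w_{\{v\}}.$$

For $W\in\mathcal L$ and $u,v\in W$, fix a $u$-$v$ walk $P_{uv}$ in $G[W]$ that meets each member of $\mathcal L$ in at most one contiguous stretch. To construct it, start with any path and go through the members $S\subsetneq W$ in order of decreasing size. For each, reroute inside $G[S]$ the part between the first and last vertices in $S$.

Let $\mathrm{val}(W)=\sum_{S\subsetneq W}w_S$. Let $D_W$ be the largest total weight of the members $S\subsetneq W$ met by one of these walks. The next claim is the recursion of Traub and Vygen [15], which we include for completeness.

**Claim 2** *For each $W\in\mathcal L$ one can find a spanning closed walk of $G[W]$ of length at most $6\,\mathrm{val}(W)+8.9(\mathrm{val}(W)-D_W)$.*

*Proof* We use induction, singletons being trivial. Let $P_{uv}$ attain $D_W$. The closed walk $\Gamma=P_{uv}+P_{vu}$ has length at most $2D_W$. Let $b\ge D_W$ be the weight of the members $S\subsetneq W$ that it meets, and let $\mathcal M$ consist of the maximal members inside $W$ that it misses. Then
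$$\mathrm{val}(W)=b+\sum_{S\in\mathcal M}(w_S+\mathrm{val}(S)).$$

Contract $V\setminus W$ to a vertex of weight zero, and reset the weight of $W$ to $D_W$. Contract each $S\in\mathcal M$ to a vertex of weight $w_S+D_S$. Theorem 3 gives a multiset $F$ of cost at most $2(D_W+b)+8.9\sum_{S\in\mathcal M}(w_S+D_S)$.

Follow an Euler tour of $\Gamma+F$. Replace each passage through a contracted set $S$, and each trip outside $W$, by the corresponding fixed walk in $S$ or $W$. The new weights pay for these replacements. Finally add the inductive walks for the sets in $\mathcal M$. The total length is at most
$$4D_W+2b+\sum_{S\in\mathcal M}\bigl[8.9(w_S+\mathrm{val}(S))+6\,\mathrm{val}(S)\bigr]\le6\,\mathrm{val}(W)+8.9(\mathrm{val}(W)-b).\qquad\square$$

Now contract every maximal $W\in\mathcal L$ to a node of weight $\ell(W)=w_W+D_W$. All other vertices become nodes of weight zero. Call the resulting graph $\hat G$, and its set of non-depot nodes $\hat X$. An arc entering $v$ costs $\ell(v)$. The circulation $x$ still satisfies the cut constraints, and it has in-degree one at every node of positive weight.

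**Claim 3** *Given a partition of $\hat X$ into strongly connected parts, one can find a list of at most $n$ simple cycles such that every part is entered by a cycle, every cycle enters a part, and every node of positive weight lies on at most two cycles.*

*Proof* We follow [13]. Treat the parts $Y$ one at a time. The flow through $Y$ decomposes into cycles inside $Y$ and paths that enter, cross and leave $Y$. Select paths of total value one. Redirect their entering and leaving arcs to a new node $a_Y$, and delete their inner portions.

By flow integrality, the resulting graph has an integral circulation with in-degree one at each $a_Y$ and at most $\lceil x(\delta^-(v))\rceil$ at each original node $v$. Restore the original ends of the arcs. In each part, add a simple path from the head of the arc that entered $a_Y$ to the tail of the arc that left it. This raises each in-degree by at most one. Decompose the result into simple cycles, and keep one entering cycle for each part. □

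**Claim 4** *One can find an Eulerian multiset in $\hat G$ that connects every node to a depot and costs at most $8.9\,\ell(\hat X)$.*

*Proof* The proof adapts [13, 16]. We may round the weights up to multiples of $\ell(\hat X)/(100n)$ if this number is positive. It therefore suffices to achieve the factor 8.5 for integer weights of total $O(n)$.

*Cores.* The *slack* of a connected Eulerian graph $A$ on nodes of $\hat X$ is $s(A)=\frac52\ell(V(A))-\mathrm{cost}(A)$. We maintain node-disjoint such graphs $A_1,A_2,\dots$, called *cores*. They cover $\hat X$ and have slacks $s_1\ge s_2\ge\dots\ge0$. Initially they are single nodes. The *index* of a depot-free subgraph is the least $i$ for which it meets $A_i$.

Call a graph $A$ as above, of index $i$, *improving* if
$$s(A)>s_i+\tfrac12\ell(V(A)\setminus V(A_i)).$$
Given such an $A$, let $I$ be the set of $j\ne i$ for which $A$ meets $A_j$, and put $g_j=s_j-\frac52\ell(V(A)\cap V(A_j))$. Form a new core $A^*$ from $A$ and all $A_j$ with $j\in I$ and $g_j\ge0$. The nodes outside $A^*$ of the other cores met by $A$, including $A_i$, become singleton cores. Then
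$$s(A^*)\ge s(A)+\tfrac15\sum_{j\in I}g_j>s_i+\tfrac15\sum_{j\in I}s_j.$$
Hence $s(A^*)^5>s_i^5+s_i^4\sum_{j\in I}s_j\ge s_i^5+\sum_{j\in I}s_j^5$. The sum of the fifth powers of the slacks thus increases by at least $1/32$. So there are only polynomially many updates.

Whenever the procedure below produces a depot-free simple cycle $C$, of index $i$ say, we test whether $C$ or $A_i+C$ is improving. If so, we update the cores and restart the procedure. Otherwise the two failed tests give
$$\mathrm{cost}(C)\le s_i\qquad\text{and}\qquad\mathrm{cost}(C)\le2\,\ell(V(C)\cap V(A_i)).\tag{1}$$

*The procedure.* Let $K_i$ be the strong component containing $A_i$ after the depots and $A_1,\dots,A_{i-1}$ are deleted. Buy the cores, and then perform rounds as follows.

1. Apply Claim 3 to the components of the bought graph on $\hat X$, obtaining a list $\mathcal F$. Set $\mathcal C=\emptyset$.
2. Consider the bought graph together with $\mathcal F$ and $\mathcal C$. If every component contains a depot, buy $\mathcal F$ and $\mathcal C$ and stop. Otherwise let $Z$ be the depot-free component of largest index $i$. Its nodes lie in $K_i$.
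3. If $Z\ne K_i$, add to $\mathcal C$ a simple cycle in $K_i$ with an arc leaving $Z$. Charge it to $i$ and return to Step 2.
4. If $Z=K_i$, buy the cycles of $\mathcal F$ and $\mathcal C$ that lie in $Z$, and start a new round.

Step 3 merges components of the graph in Step 2. Step 4 merges components of the bought graph. Hence the procedure ends in polynomial time.

*Cost.* A cycle charged to $i$ has index at least $i$, so it costs at most $s_i$ by (1). It joins $Z$ to a component that contains a depot or an earlier core. Thus at most one bought cycle is ever charged to $i$. The cores and these cycles together cost at most $\frac52\ell(\hat X)$.

Suppose Step 4 buys a cycle of $\mathcal F$ of index $j$. Then $K_j\subseteq K_i=Z$. From then on, every depot-free cycle of index $j$ lies inside one component of the bought graph, so it appears in no later list $\mathcal F$. By (1) and Claim 3, the cycles of index $j$ bought in this one round cost at most $4\ell(V(A_j))$. The last list $\mathcal F$ costs at most $2\ell(\hat X)$. The total is $(2.5+4+2)\ell(\hat X)$. □

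*Proof of Theorem 2* Take the multiset from Claim 4. Expand each passage through a maximal $W\in\mathcal L$ by a walk $P_{uv}$, at cost at most $\ell(W)$. Add the closed walks from Claim 2. Summing over the maximal sets, the length is at most
$$\sum_W\bigl[8.9(w_W+D_W)+6\,\mathrm{val}(W)+8.9(\mathrm{val}(W)-D_W)\bigr]\le14.9\sum_{S\in\mathcal L}w_S.\qquad\square$$

### 2.2 Decomposing an Eulerian Graph

Let $H$ be a connected loopless Eulerian multigraph containing $r$. Let $\lambda_v$ be the arc-connectivity from $r$ to $v$. Fix a linear order of the vertices with $r$ first, and divide it into consecutive *bands* $V_0=\{r\},V_1,V_2,\dots$, some possibly empty. The *origin* of a closed walk is its earliest vertex. Its *level* is the number of the band containing the origin.

**Theorem 4** *In time polynomial in the size of $H$, one can partition its arcs into closed walks, called pieces, and extend each piece $P$ to a connected Eulerian subgraph $P^+$ of $H$, so that the following hold.*

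(a) *Every arc belongs to at most two of the graphs $P^+$.*

(b) *Let $H_k$ be the union of the pieces of level $k$. For $v\in V_k$ with $k\ge1$, let $h(v)$ be the number of pieces $P$ of level less than $k$ such that $v\in P^+$. Then every set $U$ whose earliest vertex is $v$ satisfies*
$$|H_k\cap\delta^-(U)|+2h(v)\ge\lambda_v.$$

*Proof* Call a walk *ranked* if it visits a vertex earlier than $z$ between any two occurrences of any vertex $z$.

*Excursions.* Eliminate the non-root vertices from last to first using Theorem 1, recording the walk of $H$ that each arc represents. Just before eliminating a vertex, set aside the self-loops at it. At the end, set aside those at $r$. We call the corresponding closed walks *excursions*. They partition the arcs of $H$.

An excursion starts and ends at its origin, and does not otherwise visit it. Interior occurrences of $v$ are created when $v$ is eliminated, each inside its own arc between earlier vertices. Hence an excursion is ranked except for its two ends. Since connectivity is preserved, $v$ has at least $\lambda_v$ interior occurrences in total.

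*Pieces.* A *loop* is an excursion or one of the children defined below. We cut every loop into two ranked walks, its *strands*. An excursion is cut after its first arc, and a child is cut at its origin.

Reduce each strand by considering the vertices $z$ from earliest to latest. If $z$ occurs more than once in what remains, record the intervals of the original strand between consecutive remaining occurrences of $z$. Then delete these intervals, merging those occurrences into one. In the end a simple path is left, with the same ends as the strand.

Any two recorded intervals are nested or arc-disjoint. The maximal ones are the *children* of the loop. A child is a ranked closed walk attached to a vertex of the remaining path. Its origin is therefore an interior vertex that occurs only once in it. This origin is later than that of the parent loop.

The two remaining paths form the piece of the loop. This piece contains the loop's origin. We process the children recursively. The pieces then partition the arcs, and they form a forest in which levels do not decrease from parent to child.

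Deleting the forest edges between different levels leaves connected *groups* of pieces. Define $P^+$ as $P$ together with all groups whose top piece is a child of $P$. This graph is connected and Eulerian. An arc lies in the extension of its own piece and of at most one other piece, which proves (a).

*Counting.* Fix $v\in V_k$ and $U$ as in (b). Consider only excursions with origin earlier than $v$. They contain at least $\lambda_v$ arcs entering $v$, all in pieces of level at most $k$.

Take a group of level $k$ containing $m\ge1$ of these arcs, and let $L$ be the loop of its top piece. The group is the closed walk obtained from $L$ by deleting the descendant loops of level greater than $k$. This deletes no occurrence of $v$ or of an earlier vertex.

Let $o_1,\dots,o_m$ be the occurrences of $v$ at the heads of the $m$ arcs. Between consecutive ones the group visits an earlier vertex, which lies outside $U$. So it enters $U$ at least $m-1$ times. It enters $U$ at least $m$ times if a vertex earlier than $v$ precedes $o_1$ in $L$. This is the case when $L$ is an excursion, and also when $L$ starts at $v$.

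Call the group *deficient* if no such vertex precedes $o_1$. Then $L$ is a child of a loop whose piece $P$ has level less than $k$. Moreover $v\in P^+$, and all vertices before $o_1$ in $L$ are later than $v$.

It remains to account for the deficient groups, and for the arcs entering $v$ on pieces of level less than $k$. We show that each strand of such a piece contributes at most one of these objects. Its reduced path is simple, so it has at most one arc entering $v$.

Suppose the strand has a deficient child $L$. Any interval recorded before $v$ was considered starts at a vertex earlier than $v$. If such an interval contained $o_1$, it would lie inside the maximal interval $L$, contradicting deficiency. So $o_1$ was still present when all remaining occurrences of $v$ were merged.

The ends of $L$ are at a vertex later than $v$. Thus $L$ was recorded after this merge, and contains the entire merged occurrence in its interior. It follows that $v$ is not on the reduced path, and that no other child of this strand is deficient.

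Each piece has two strands, and it contributes only if $v\in P^+$. Therefore $\lambda_v\le|H_k\cap\delta^-(U)|+2h(v)$. □

### 2.3 Minimum Ratio ATSP

We now come to the main rounding step.

**Theorem 5** *Let $H$ be an Eulerian multigraph in the metric $(V,d)$, and let $\lambda_v$ be its arc-connectivity from $r$ to $v$. Suppose that $\Lambda=\sum_{v\ne r}\pi_v\lambda_v>0$. In time polynomial in the input size and the number of arcs of $H$, one can find an $r$-tour $T$ of positive prize with*
$$\frac{d(T)}{\pi(T)}\le49.87\cdot\frac{d(H)}{\Lambda}.$$

*Proof* Discard self-loops and all components not containing $r$. Take 13 copies of every arc, so that all $\lambda_v\ge13$. None of these changes increases $d(H)/\Lambda$.

*Bands.* For a number $\theta_0>\max_v\lambda_v$, put $\theta_k=(3/4)^k\theta_0$. For $k\ge1$, let
$$V_k=\{v\ne r:\theta_k\le\lambda_v<\theta_{k-1}\}.$$
If $\log_{4/3}\theta_0$ is uniformly distributed modulo one, the threshold of the band of $v$ has expectation $\lambda_v/(4\ln\frac43)$. Hence some $\theta_0$ satisfies
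$$\sum_{k\ge1}\theta_k\,\pi(V_k)\ge\frac{\Lambda}{4\ln(4/3)}.\tag{2}$$
Raising all thresholds proportionally until one of them equals some $\lambda_v$ cannot decrease the left side. So it suffices to try at most $n$ values of $\theta_0$. Order the vertices by bands and apply Theorem 4.

*Clusters.* Consider a nonempty band $V_k$ with $k\ge1$. Call $v\in V_k$ a depot if $h(v)\ge\theta_k/5$. The graph $H_k$ uses only bands $k$ and later. Let $U$ be a set of vertices from these bands that meets $V_k$ and contains no depot of $V_k$. By Theorem 4(b),
$$|H_k\cap\delta^-(U)|\ge\tfrac35\theta_k.$$
In particular $V_k$ has a depot, since no arc of $H_k$ enters the union of these bands.

Temporarily add a vertex joined to every depot by sufficiently many arcs in both directions. Its connectivity to each vertex of $V_k$ is at least $\frac35\theta_k$. Split off all vertices of later bands by Theorem 1, remove the added vertex, and divide by $\frac35\theta_k$. The result is feasible for (MLP) on $V_k$.

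Theorem 2 therefore partitions $V_k$ into connected Eulerian *clusters*, of total length at most
$$14.9\cdot\frac{5\,d(H_k)}{3\theta_k}.\tag{3}$$
Designate one depot in each cluster. The root forms a cluster of its own.

*Sampling.* Let $\beta=37/4$. List the pieces in order of nondecreasing level. Give a piece of level $j$ an independent coin with heads probability $\beta/\theta_j$. This is at most one, because a nonempty band has $\theta_j>39/4$. Each non-root cluster also receives an independent coin, whose probability is specified below.

The root cluster is *active*. Consider a cluster in $V_k$ with designated depot $v$. Let $P_1,\dots,P_h$ be the $h=h(v)$ pieces counted by $h(v)$, in list order. The cluster is active if both of the following hold:

- its own coin shows heads;
- some $P_i$ shows heads, and the origin of the last such $P_i$ lies in an active cluster.

Buy all active clusters. Also buy $P^+$ for every piece $P$ that shows heads and has its origin in an active cluster. By induction on the bands, the bought graph is connected to $r$. It is Eulerian, so it gives an $r$-tour.

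We choose the cluster coins so that a cluster in $V_k$ is active with probability exactly $\theta_k/\theta_0$. Suppose this has been done for the earlier bands. Let $p_i$ be the probability that one of $P_1,\dots,P_i$ shows heads and the last such piece has an active origin. Thus $p_0=0$.

The activity of a cluster in band $j$ does not depend on the coins of pieces of level $j$ or more. Hence the coin of $P_i$ is independent both of the event defining $p_{i-1}$ and of the activity of its own origin. Writing $\rho_i$ for its heads probability and $a_i$ for the probability that its origin is active, we get
$$p_i=(1-\rho_i)p_{i-1}+\rho_i a_i.\tag{4}$$
Here $\rho_ia_i=\beta/\theta_0$ and $\rho_i\le\beta/\theta_{k-1}$. Solving the recurrence,
$$p_h\ge\frac{\theta_{k-1}}{\theta_0}\left(1-e^{-\beta h/\theta_{k-1}}\right)\ge\frac{\theta_k}{\theta_0},$$
because $\beta h/\theta_{k-1}\ge\frac{37}{4}\cdot\frac15\cdot\frac34=1.3875>\ln4$. We may thus give the cluster's coin the probability $\theta_k/(\theta_0p_h)$.

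*The ratio.* Each $P^+$ is bought with probability $\beta/\theta_0$. The graphs $H_k$ are arc-disjoint. By (3) and Theorem 4(a), the expected length is at most
$$\left(\tfrac53\cdot14.9+2\beta\right)\frac{d(H)}{\theta_0}=\frac{130}{3}\cdot\frac{d(H)}{\theta_0}.$$
By (2), the active clusters have expected prize at least $\Lambda/(4\theta_0\ln\frac43)$. The ratio of the two expectations is at most $\frac{520}{3}\ln\frac43\cdot d(H)/\Lambda$, and $\frac{520}{3}\ln\frac43<49.87$.

Recurrence (4) holds for arbitrary coin probabilities. So both expectations can be computed in polynomial time, even after some coins have been fixed. Fix the coins one at a time. Since lengths are nonnegative, one of the two outcomes always keeps the expected prize positive without increasing the ratio. This yields $T$. □

To apply the theorem, consider the following relaxation with a prize target $p$:

$$\begin{aligned}\min\ \ & d\cdot x\\ \text{s.t. }\ &x\ge0\text{ is a circulation},\quad x(\delta^-(v))\le1&&\forall v\in V,\\ &x(\delta^-(U))\ge y_v&&\forall\,v\in U\subseteq V\setminus\{r\},\\ &\textstyle\sum_{v\ne r}\pi_vy_v\ge p,\quad 0\le y\le1.\end{aligned}\tag{PLP}$$

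It can be solved in polynomial time. Given a solution, decompose $x$ into at most $n^2$ weighted simple cycles. Multiply their weights by $N=10^4n^4$ and round down. Each cycle enters a set at most $n$ times. The result is an Eulerian multigraph $H$ with at most $Nn$ arcs, satisfying
$$d(H)\le N\,d\cdot x,\qquad\lambda_v\ge Ny_v-n^3.\tag{5}$$

**Theorem 6** *Minimum ratio ATSP with nonnegative prizes has a deterministic polynomial time 49.9-approximation algorithm.*

*Proof* Let $T^*$ be an optimal tour, shortcut to a simple cycle. Guess the largest prize $p$ on it, and delete all vertices of larger prize. Scaling $T^*$ by $p/\pi(T^*)\le1$ gives a solution to (PLP) of value $p\,d(T^*)/\pi(T^*)$.

Solve (PLP) and construct $H$. By (5), $\Lambda\ge(N-n^4)p=0.9999\,Np$. Theorem 5 now gives the ratio $49.87/0.9999<49.9$. □

### 2.4 Application to Directed $k$-TSP

**Theorem 7** *Directed $k$-TSP has a deterministic polynomial time 101-approximation algorithm.*

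*Proof* Guess the largest value $\Delta$ of $d(r,v)+d(v,r)$ on an optimal tour, and delete all vertices with a larger value. Note that $\Delta\le OPT$. Solve (PLP) with unit prizes and $p=k$. Its value is at most $OPT$.

Let $A=\{v:y_v\ge\frac12\}$. Applying Theorem 1 to an integral multiple of $x$ shows that (MLP) on $A\cup\{r\}$, with the single depot $r$, has value at most $2\,OPT$. By Theorem 2 we can visit $A$ with a tour of length at most $29.8\,OPT$.

Suppose $k'=k-|A|\ge1$ further vertices are needed. After $j<k'$ vertices outside $A$ have been collected, the remaining ones have total $y$-value at least $k'-j/2\ge1$. Give them prize one, and give all other vertices prize zero. By (5) and Theorem 5, we find a tour of length at most $49.9\,OPT/(k'-j/2)$ per new vertex. Repeat until $k'$ vertices have been collected.

The last tour may have $m$ new vertices when only $m'<m$ are needed. In that case take the shortest stretch of $m'$ cyclically consecutive new vertices. Its length is at most $m'/m$ times that of the tour. Joining its ends to $r$ costs at most $2\Delta$.

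The total length, divided by $OPT$, is at most
$$29.8+49.9\sum_{j=0}^{k'-1}\frac1{k'-j/2}+2\le31.8+49.9\cdot2\ln2<101.\qquad\square$$

## 3 Directed Orienteering

The *excess* of an $a$-$b$ walk $W$ is $\mathrm{exc}(W)=d(W)-d(a,b)$. A minimum ratio algorithm may return a short walk with little prize, or a long walk with much prize. We show that a mixture of its answers has about the right excess on average. We then use many segments of the optimal path, so that the total excess is close to its average.

**Theorem 8** *For every fixed $\varepsilon>0$ and constant $\gamma\ge1$, a deterministic polynomial time $\gamma$-approximation algorithm for minimum ratio ATSP gives a deterministic polynomial time $(\gamma+1+\varepsilon)$-approximation algorithm for directed orienteering. Both problems have nonnegative prizes.*

Fix a small $\delta>0$ with $1/\delta$ an integer. Put $M=2/\delta^2$ and $\gamma'=(1+\delta)^2\gamma$.

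**Claim 5** *Given vertices $a,b$, a number $e>0$ and prizes $\pi'$, one can compute a list of $O(\delta^{-2})$ walks from $a$ to $b$ with the following properties. The list contains the direct arc, and each member has excess at most $(M+1)e$. For every $a$-$b$ walk $Q$ of excess $z\le e$, there is a distribution on the list with*
$$\mathbb E[\mathrm{exc}(W)]\le z+\delta e/8,\qquad\mathbb E[\pi'(W)]\ge\pi'(Q)/\gamma'.$$

*Proof* Keep only the vertices $v$ with $d(a,v)+d(v,b)-d(a,b)\le e$. These include all vertices of $Q$. If none has positive prize, the direct arc suffices.

Define $c(u,v)=d(a,u)+d(u,v)-d(a,v)\ge0$. Then $c(a,v)=0$ and $c(v,b)\le e$. The $c$-length of an $a$-$b$ walk equals its excess.

For each positive multiple $\sigma$ of $\delta e/8$ up to $e/\delta$, proceed as follows. Add a root with an arc of length zero to $a$ and an arc of length $\sigma$ from $b$. Run the minimum ratio algorithm on the metric closure. Expand its answer into the original arcs, and cut it at the root into $a$-$b$ walks. The walk $W$ of best ratio among these satisfies
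$$\pi'(W)\ge\frac{\pi'(Q)}{\gamma}\cdot\frac{\mathrm{exc}(W)+\sigma}{z+\sigma}.$$

Cut $W$ greedily into maximal subwalks of $c$-length at most $Me$, dropping the arcs between them. There are at most $\mathrm{exc}(W)/(Me)$ cuts. Extend each subwalk to start at $a$ and end at $b$. The resulting walks have excess at most $(M+1)e$.

Each cut increases the sum of $\mathrm{exc}+\sigma$ over these walks by at most $e+\sigma\le\delta Me$. So this sum is at most $(1+\delta)(\mathrm{exc}(W)+\sigma)$. Put the walk $W_\sigma$ of best ratio on the list. With $\Pi=\pi'(Q)/((1+\delta)\gamma)$, it satisfies
$$\pi'(W_\sigma)\ge\Pi\cdot\frac{\mathrm{exc}(W_\sigma)+\sigma}{z+\sigma}.\tag{6}$$

Let $\bar z=z+\delta e/8$. By LP duality, the best expected prize subject to expected excess at most $\bar z$ equals $\mu+\nu\bar z$, for some $\nu\ge0$ and $\mu$ such that $\mu+\nu\,\mathrm{exc}(W)\ge\pi'(W)$ for every listed $W$. The direct arc shows that $\mu\ge0$. There are two cases.

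- If $\mu<\nu e/\delta$, choose $\sigma$ with $\mu/\nu\le\sigma\le\mu/\nu+\delta e/8$. Then $\nu(\mathrm{exc}(W_\sigma)+\sigma)\ge\pi'(W_\sigma)$. By (6), $\mu+\nu\bar z\ge\nu(z+\sigma)\ge\Pi$.
- If $\mu\ge\nu e/\delta$, choose $\sigma=e/\delta$. Then $(\mu/\sigma)(\mathrm{exc}(W_\sigma)+\sigma)\ge\pi'(W_\sigma)$. By (6), $\mu\ge\Pi\sigma/(z+\sigma)\ge\Pi/(1+\delta)$.

In both cases the expected prize is at least $\pi'(Q)/\gamma'$. □

*Proof of Theorem 8* Scale the lengths and $B$ to integers. Put $q=16(M+1)^2/\delta^3$ and $m=\delta q$. The algorithm is as follows.

1. Enumerate all sequences of *breakpoints* $u_0=s,u_1,\dots,u_q=t$, allowing repetitions. Enumerate also a value $e$, which is either $1/m$ or a power of two between 1 and $2B$.
2. For $i=1,\dots,q$, apply Claim 5 to $u_{i-1},u_i$ and $e$. Give prize zero to the breakpoints and to all vertices visited so far. Branch over the choice of a walk $W_i$ from the list.
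3. Return the best concatenation $W_1\cdots W_q$ of length at most $B$.

For fixed $\delta$, this takes polynomial time.

*The right guess.* Take an optimal walk with no repeated vertices, except that $s=t$ is allowed. For $0<i<q$, let $u_i$ be the first vertex at which its accumulated prize reaches $i\cdot OPT/q$. Let $Q_i$ be the segment from $u_{i-1}$ to $u_i$, let $z_i$ be its excess, and let $p_i\le OPT/q$ be the prize of its interior.

Discard the $m$ segments of largest excess. Let $I$ index the others, and put $z^*=\max_{i\in I}z_i$. If $z^*\ge1$, choose $e$ with $z^*\le e<2z^*$. The discarded segments then have total excess at least $me/2$. If $z^*=0$, choose $e=1/m$, so that $me/2=1/2$. In either case,
$$\sum_{i=1}^qd(u_{i-1},u_i)+\sum_{i\in I}z_i+\frac{me}{2}\le B+\frac12.$$
Lengths are integers. Hence a branch is feasible whenever $\sum_i\mathrm{exc}(W_i)\le\sum_{i\in I}z_i+me/2$.

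*A random branch.* For $i\notin I$, take the direct arc. For $i\in I$, sample $W_i$ from the distribution that Claim 5 provides for $Q_i$ and the current prizes. Let $S$ be the running sum of the differences between the sampled excesses and their conditional expectations. As soon as $S>me/4$, *stop* and use direct arcs from then on.

The total excess is always at most
$$\sum_{i\in I}z_i+\frac{q\delta e}{8}+\frac{me}{4}+(M+1)e\le\sum_{i\in I}z_i+\frac{me}{2},$$
since $m\ge8(M+1)$. So every outcome is feasible.

The sum $S$ is a martingale whose increments have absolute value at most $(M+1)e$. By Chebyshev's inequality, the probability of stopping is at most $16q(M+1)^2/m^2=\delta$.

Let $Y$ be the set of non-breakpoints visited by the final walk. Let $Y_i$ be its intersection with the interior of $Q_i$, and let $g_i$ be the new prize gained by $W_i$. If the process has not stopped before step $i\in I$, the current prize of $Q_i$ is at least $p_i-\pi(Y_i)$. Therefore
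$$\gamma'\,\mathbb E[g_i]\ge(1-\delta)p_i-\mathbb E[\pi(Y_i)].$$
The sets $Y_i$ are disjoint, and $\sum_ig_i=\pi(Y)$. Summing gives
$$(\gamma'+1)\,\mathbb E[\pi(Y)]\ge(1-\delta)\sum_{i\in I}p_i.$$

Let $p_0$ be the prize of the breakpoints, which every branch collects. The discarded interiors have total prize at most $\delta\,OPT$, so $p_0+\sum_{i\in I}p_i\ge(1-\delta)OPT$. Some branch thus has prize at least
$$\frac{(1-\delta)^2}{\gamma'+1}\,OPT.$$
Choosing $\delta$ small enough completes the proof. □

Theorem 6 and Theorem 8, with $\varepsilon=0.1$, give the main result.

**Corollary 1** *Directed orienteering, with nonnegative prizes and prescribed endpoints, has a deterministic polynomial time 51-approximation algorithm that respects the length bound.*

### 3.1 Some Remarks

The reduction in Theorem 8 is nearly lossless. Conversely, as in [12], one can run a $\gamma$-approximation for orienteering with $s=t=r$, trying $B=0$ and the relevant powers of $1+\varepsilon$. This gives a $(1+\varepsilon)\gamma$-approximation for minimum ratio ATSP. The infima of the ratios achievable for the two problems in deterministic polynomial time therefore differ by at most one.

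Theorem 5 also shows that the relaxation (RLP) of [12] has integrality gap at most 49.87. To see this, apply the theorem to an integral multiple of an optimal solution.

We do not address the directed $k$-path problem, for which [17] gives a constant ratio. We have no reason to believe that 51 is the best possible ratio for directed orienteering.
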